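# A short proof of the residual bounds for the Gram–Schmidt least squares preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a symmetric positive definite matrix of order $n$ with smallest eigenvalue $\lambda_{\min}$. Straubhaar proved that, if all column residuals of his triangular preconditioner have norm at most $\varepsilon$, then the preconditioned matrix $S$ has off-diagonal entries of modulus at most $\varepsilon/\lambda_{\min}$, and he deduced bounds for three norms of $S-I$. We give a shorter proof of the whole theorem. Once the columns are scaled to unit Euclidean length, each off-diagonal entry is a fraction with numerator at most $\varepsilon$ in modulus and denominator at least $\lambda_{\min}$. As a complement, we show under the same assumption that $\kappa(S)\leqslant(1+\eta)/(1-\eta)$ whenever $\eta=\sqrt{n-1}\,\varepsilon/\lambda_{\min}<1$. The original bound has $n-1$ in place of $\sqrt{n-1}$.

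*Keywords:* Conjugate gradient method; Approximate inverse; Column scaling; Least squares; Condition number

*AMS Subject Classifications:* 65F08; 65F10; 65F35

## 1. Introduction

Consider a linear system $Ax=b$ whose matrix is real, symmetric positive definite (SPD) and of order $n\geqslant2$. We write $(.|.)$ and $\|.\|$ for the Euclidean inner product and norm, and $\|x\|_A=(x|Ax)^{1/2}$. The iterates $x_m$ of the conjugate gradient algorithm approach the solution $\hat x$ according to the estimate [1, p. 194]

$$\|x_m-\hat x\|_A\leqslant2\left(\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}\right)^m\|x_0-\hat x\|_A,$$

where $\kappa=\kappa(A)$ is the largest eigenvalue of $A$ divided by the smallest. One therefore looks for a sparse matrix $T$ such that $S=TAT^t$ is close to the identity, and runs the algorithm with $S$.

Benzi, Meyer and Tůma [2] obtain a triangular $T$ from an incomplete Gram–Schmidt process for the inner product $(x|Ay)$. Grote and Huckle [3] build an unfactored approximate inverse $M$ by adaptive least squares, and bound the norms of $AM-I$ in terms of the column residuals. Straubhaar [4] combines the two constructions. His main theorem [4, Theorem 5.1] bounds the entries and three norms of $S-I$ in terms of the residuals.

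The only earlier proof of this theorem known to us is the one in [4]. It is elementary, and ours rests on the same basic facts. The simplification comes from noticing that $S$ does not depend on the lengths of the columns of the triangular factor, so that these lengths can be chosen freely. With unit Euclidean lengths, the bound on the entries can be read directly from the formula for $S$.

Section 2 recalls the preconditioner, and section 3 contains the complete proof. Section 4, which is not needed for that proof, gives two variants. One of them improves the bound on the condition number by means of Kaporin's comparison of trace and determinant [5]. Section 5 tests the bounds on an explicit matrix and compares the two proofs.

## 2. The Gram–Schmidt least squares preconditioner

Let $Z=(z_1,\ldots,z_n)$ be upper triangular with ones on the diagonal, and set

$$D=\operatorname{diag}\big((z_1|Az_1),\ldots,(z_n|Az_n)\big),\qquad T=D^{-1/2}Z^t.$$

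The matrix $S=TAT^t$ is SPD, with entries

$$s_{ik}=\frac{(z_i|Az_k)}{\sqrt{(z_i|Az_i)\,(z_k|Az_k)}}.\tag{1}$$

In the exact Gram–Schmidt process, the first $k-1$ components of $Az_k$ vanish and $S=I$. In general, these components form the *residual* $A_{k-1}\tilde z_k+\tilde a_k$. Here $A_{k-1}$ is the leading principal submatrix of order $k-1$, $a_k$ is the $k$th column of $A$, and a tilde means that only the first $k-1$ components are kept. We put

$$m_k=\|A_{k-1}\tilde z_k+\tilde a_k\|=\Big(\sum_{j<k}(Az_k)_j^2\Big)^{1/2},\qquad k=2,\ldots,n.\tag{2}$$

In [4, section 4], $\tilde z_k$ minimizes (2) among the vectors with a given sparsity pattern. This pattern starts empty and grows until $m_k\leqslant\varepsilon$ or a limit on the filling is reached. The bounds below do not depend on how $Z$ was computed.

## 3. Theoretical results

We denote by $\|X\|_F$ the Frobenius norm of a matrix $X$, and by $\|X\|_1$ and $\|X\|_2$ its operator norms. Recall that $\|X\|_1$ is the largest absolute column sum, by the triangle inequality. Also $\|X\|_2\leqslant\|X\|_F$, since their squares are respectively the largest eigenvalue and the trace of $X^tX$.

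THEOREM 3.1 [4, Theorem 5.1] *Let $A$ be SPD with smallest eigenvalue $\lambda_{\min}$, let $Z$ be upper triangular with unit diagonal, and let $\varepsilon>0$. If $m_k\leqslant\varepsilon$ for $k=2,\ldots,n$, then $s_{kk}=1$ for all $k$,*

$$|s_{ik}|\leqslant\frac{\varepsilon}{\lambda_{\min}}\quad\text{for }i\neq k,$$

*and*

$$\|S-I\|_2\leqslant\|S-I\|_F\leqslant\frac{\sqrt{n(n-1)}\,\varepsilon}{\lambda_{\min}},\qquad\|S-I\|_1\leqslant\frac{(n-1)\,\varepsilon}{\lambda_{\min}}.$$

*Proof* Formula (1) gives $s_{kk}=1$ and $s_{ik}=s_{ki}$, and it is unchanged when each $z_k$ is replaced by the unit vector $u_k=z_k/\|z_k\|$.

Let $i<k$. Since $\|z_k\|\geqslant Z_{kk}=1$, the first $k-1$ components of $Au_k$ form a vector of length $m_k/\|z_k\|\leqslant\varepsilon$. The unit vector $u_i$ vanishes outside these components, so the Cauchy–Schwarz inequality gives

$$|(u_i|Au_k)|\leqslant\varepsilon,\qquad\text{whereas}\qquad(u|Au)\geqslant\lambda_{\min}\ \text{ for every unit vector }u.\tag{3}$$

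Thus the rescaled fraction (1) has numerator at most $\varepsilon$ in modulus and denominator at least $\lambda_{\min}$.

Each of the $n$ columns of $S-I$ therefore consists of a zero and $n-1$ entries of modulus at most $\varepsilon/\lambda_{\min}$. Summing the moduli in one column gives the bound on $\|S-I\|_1$, and summing all the squares gives the bound on $\|S-I\|_F$. ■

The spectral consequence follows as in [4].

COROLLARY 3.2 [4, Corollary 5.2] *Under the hypotheses of Theorem 3.1, put $\delta=(n-1)\varepsilon/\lambda_{\min}$. The eigenvalues of $S$ lie in $[1-\delta,1+\delta]$. If $\delta<1$, then $\kappa(S)\leqslant(1+\delta)/(1-\delta)$.*

*Proof* No eigenvalue of $S-I$ exceeds in modulus the operator norm $\|S-I\|_1\leqslant\delta$. ■

*Remark 1* Since $S$ is symmetric, the corollary also gives $\|S-I\|_2\leqslant(n-1)\varepsilon/\lambda_{\min}$, which is slightly better than the bound in Theorem 3.1.

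## 4. Variants

### 4.1 *Relative residuals*

The proof used the bound on $m_k$ and the unit diagonal only to obtain $m_k/\|z_k\|\leqslant\varepsilon$. Theorem 3.1 and Corollary 3.2 therefore hold for every invertible upper triangular $Z$ such that

$$m_k\leqslant\varepsilon\|z_k\|,\qquad k=2,\ldots,n,$$

where $m_k$ is defined by the last expression in (2). The same is true of Theorem 4.1 below.

### 4.2 *A larger tolerance*

In (3), the vector $u_i$ can be replaced by any unit vector of $V_{k-1}=\langle e_1,\ldots,e_{k-1}\rangle$. This controls the angle, for the inner product $(x|Ay)$, between $z_k$ and the whole of $V_{k-1}$, and hence the determinant of $S$.

The passage from the determinant to the condition number is classical and belongs to the theory of Kaporin's condition number [5, 6]. See [7] for a recent use of that number with sparse inverse Cholesky factors. We include the short argument.

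THEOREM 4.1 *Under the hypotheses of Theorem 3.1, put $\eta=\sqrt{n-1}\,\varepsilon/\lambda_{\min}$. If $\eta<1$, then*

$$\kappa(S)\leqslant\frac{1+\eta}{1-\eta}.$$

*Proof* Let $\theta=\varepsilon/\lambda_{\min}<1$ and $w_k=z_k/\|z_k\|_A$. For $k\geqslant2$ and any unit vector $v\in V_{k-1}$, the argument for (3) gives $|(v|Au_k)|\leqslant\varepsilon\leqslant\theta\|v\|_A\|u_k\|_A$. By homogeneity,

$$|(v|Aw_k)|\leqslant\theta\|v\|_A\qquad\text{for all }v\in V_{k-1}.$$

Take for $v$ the $A$-orthogonal projection $p_k$ of $w_k$ onto $V_{k-1}$. Since $(p_k|Aw_k)=\|p_k\|_A^2$, we get $\|p_k\|_A\leqslant\theta$.

The matrix $S$ is the Gram matrix of $w_1,\ldots,w_n$ for the inner product $(x|Ay)$. As $w_1,\ldots,w_{k-1}$ span $V_{k-1}$, the vectors $w_1,w_2-p_2,\ldots,w_n-p_n$ are $A$-orthogonal and arise from a triangular change of basis with determinant one. By Pythagoras' theorem and Bernoulli's inequality,

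$$\det S=\prod_{k=2}^n\big(1-\|p_k\|_A^2\big)\geqslant(1-\theta^2)^{n-1}\geqslant1-\eta^2.\tag{4}$$

Let $0<\mu_1\leqslant\cdots\leqslant\mu_n$ be the eigenvalues of $S$. Their sum is $\operatorname{Tr}S=n$, and it does not change when $\mu_1$ and $\mu_n$ are both replaced by their average. The arithmetic–geometric mean inequality then gives $\frac14(\mu_1+\mu_n)^2\prod_{1<j<n}\mu_j\leqslant1$, that is,

$$\det S\leqslant\frac{4\mu_1\mu_n}{(\mu_1+\mu_n)^2}=1-\left(\frac{\kappa(S)-1}{\kappa(S)+1}\right)^2.\tag{5}$$

Together, (4) and (5) give $(\kappa(S)-1)/(\kappa(S)+1)\leqslant\eta$, which is the assertion. ■

A prescribed bound on $\kappa(S)$ is thus guaranteed by a tolerance $\sqrt{n-1}$ times larger than the one required by Corollary 3.2. For the largest test matrix in [4], where $n=5489$, this factor is about 74.

## 5. A test matrix

Let $f=e_2+\cdots+e_n$, choose $\varepsilon>0$ with $\tau=\sqrt{n-1}\,\varepsilon<1/2$, and take

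$$A=I+\varepsilon\,(e_1f^t+fe_1^t).$$

The eigenvalues of $A$ are $1-\tau$, $1+\tau$ and, with multiplicity $n-2$, the value $1$. The empty pattern already gives $m_k=\varepsilon$ for all $k\geqslant2$, so the construction of [4] returns $Z=I$ and $S=A$. Hence $\eta=\tau/(1-\tau)<1$ and

$$\max_{i\neq k}|s_{ik}|=\varepsilon,\qquad\|S-I\|_1=(n-1)\varepsilon,\qquad\kappa(S)=\frac{1+\tau}{1-\tau}=1+2\eta.$$

Now fix $n$ and let $\varepsilon\to0$, so that $\lambda_{\min}\to1$. We see that the constants in Theorem 3.1 for the entries and for $\|S-I\|_1$ cannot be lowered. Since $(1+\eta)/(1-\eta)=1+2\eta+O(\eta^2)$, neither can the factor $\sqrt{n-1}$ in Theorem 4.1.

### 5.1 *Observations*

Both proofs of Theorem 3.1 use the Cauchy–Schwarz inequality, the lower bound $\lambda_{\min}$ for the quadratic form, and $\|z_k\|\geqslant1$. The present proof is simpler in two places.

(i) For the entries, [4] carries the four lengths $\|z_i\|$, $\|z_k\|$, $\|z_i\|_A$, $\|z_k\|_A$ through three estimates, numbered (21)–(23) there, and combines them in a fourth. After rescaling, no lengths remain to be compared, and the two separate bounds (3) suffice.

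(ii) For the norms, [4] treats $\|S-I\|_2$ by a separate estimate of a supremum over the unit sphere, together with a comparison of the vector norms $\|.\|_1$ and $\|.\|_2$. This step is unnecessary, because the Frobenius bound contains its conclusion. The counts for $\|S-I\|_F$ and $\|S-I\|_1$ are the same as in [4].
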